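# Wasserstein-Robust Counterfactual Bounds Are Regular

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sharp bounds in incomplete structural models usually have kinks as functions of the distribution of the data. Inference on them therefore relies on margin conditions, constraint qualifications or conservative procedures. We show that a Wasserstein neighborhood for the latent variables, as proposed by Gu and Russell (2023), supplies the missing regularity. Under conditions on the baseline distribution and the transport cost, the penalized bound is smooth relative to Kullback–Leibler divergence, whatever the support restrictions and the counterfactual. Any forecaster of the outcomes with log-loss regret $o(\sqrt n)$ then yields a root-$n$ estimator of the sharp bound at almost every radius, with unrestricted multipliers. The estimator is normal and efficient when the extremal structural parameter is unique. A chi-square critical value gives uniformly valid confidence bounds at every radius and for every forecaster. We show that the dependence on regret has the optimal exponent, and verify the assumptions for an airline entry game with continuous covariates.

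**Keywords:** Counterfactuals, Optimal Transport, Partial Identification, Semiparametric Efficiency

## 1 Introduction

A policy conclusion drawn from a structural model depends on the distribution assumed for the latent variables. Gu and Russell (2023), hereafter GR, measure this dependence by bounding a counterfactual over a Wasserstein neighborhood of a baseline distribution. They allow multiple equilibria and variables with infinite support.

To use such bounds, one must know how precisely they are estimated. GR's Wasserstein dual involves an unobserved coupling between the baseline and the data, and their sampling theory is stated for the problem without it. That theory also confines the multipliers to a bounded set, which can sacrifice sharpness, and tests on subsamples of size $o(n)$, which sacrifices the root-$n$ rate.

Concessions of this kind are usual. A sharp bound has a kink wherever the binding constraints change, and at a kink no regular estimator exists (Hirano and Porter (2012)). With continuous covariates, even the root-$n$ rate typically requires a margin condition limiting how often the constraints are nearly tied.

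This paper shows that the Wasserstein neighborhood itself removes these kinks. We prove three results.

1. **Smoothness.** Replacing the conditional distribution of the outcomes by an estimate biases the dual by at most a constant times their Kullback–Leibler divergence (Theorem 2.1). The constant is explicit. For a standard normal baseline and a Huber cost it equals 3, in every dimension and for every structural model.

2. **Efficiency.** At almost every radius the sharp bound is root-$n$ estimable, provided the outcomes can be forecast with regret $o(\sqrt n)$. If the extremal structural parameter is unique, our estimator is normal and efficient (Theorem 4.1). We assume no margin, overlap or Slater condition, and the multipliers need not be unique.

3. **Uniform inference.** A chi-square critical value is uniformly valid at every radius, however poor the forecasts (Theorem 4.2). Without auxiliary moments it has two degrees of freedom, regardless of the number of players, covariates and parameters.

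The first result holds because GR's local problem is an infimal convolution with the transport cost. It inherits the regularity of that cost, however irregular the model. Isoperimetry of the baseline then turns regularity in the latent variable into regularity in the data. The other two results follow because the data can perturb the dual only linearly along a set of tied multipliers.

### 1.1 Relevant Literature

We build on the July 2023 version of GR, which follows the divergence-based analysis of Christensen and Connault (2023). Our duality statement is a routine combination of ideas in GR, Beresteanu et al. (2011) and Galichon and Henry (2011).

Kaido and Santos (2014) obtain efficiency for convex moment inequality models under constraint qualifications, whose role is surveyed by Kaido et al. (2022). Cho and Russell (2024) perturb linear programs at random to make them differentiable. Our use of almost every radius is in the same spirit.

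Averaging estimated dual solutions, with validity from weak duality, is the approach of Ji et al. (2023). Their sharpness results require control of the error in the dual solutions. For conditional linear programs, efficiency has been obtained under margin or other regularity conditions (Semenova (2023), Ben-Michael (2025), Semenova et al. (2026)). Entropic smoothing gives normal limits for a regularized value (Costa and Gunsilius (2026)). Our target is the unregularized bound, and we need no rate for the dual solutions.

Strong concavity of transport duals has a large literature. Kitagawa et al. (2019) and Bansil and Kitagawa (2022) derive it from isoperimetry for finitely many outcomes and smooth, twisted costs. Our finite-outcome argument adapts that idea to costs that are only Lipschitz. Delalande and Mérigot (2023) treat quadratic cost, and Chizat et al. (2024) treat semiconcave costs with log-concave marginals. The latter is the closest antecedent of our Hessian estimate (S.1), and on bounded domains gives an estimate of the same type. See also Han and Zhu (2026) and Letrouit and Manole (2026). To reach unbounded supports with a dimension-free constant, we use the Bochner duality method, as in Cordero-Erausquelin et al. (2004).

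Inequality (2.4) below is an instance of the central condition of van Erven et al. (2015). Our sequential estimator follows Luedtke and van der Laan (2016), and its analysis uses a likelihood-ratio argument familiar from Wasserman et al. (2020).

## 2 Methodology

### 2.1 Main Assumptions and Examples

The researcher observes $X=(Y,Z)\sim P$ in a product $\mathcal Y\times\mathcal Z$ of Polish spaces. Here $Z$ holds the exogenous covariates and $Y$ holds all other observables. Write $p(\cdot\mid z)$ for the conditional distribution of $Y$.

Given $\theta\in\Theta$, the latent vector $U\in\mathbb R^{d_u}$ and a Polish-valued counterfactual outcome $Y^\star$ satisfy $(U,Y^\star)\in\Gamma(X,\theta)$. A baseline vector $U'\sim F_\theta$ is independent of $Z$. We call any joint law of $(X,U,Y^\star,U')$ with these properties *admissible* at $\theta$.

The target is $\mathbb E[\varphi(X,U,Y^\star,\theta)]$, subject to
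$$\mathbb E[\ell(U-U')]\le r,\qquad \mathbb E[m(X,U,\theta)]\le\kappa. \tag{2.1}$$
Put $b=(r,\kappa)\in\mathbb R^k$ and $g=(\varphi,\ell(u-u'),m)\in\mathbb R^{1+k}$, with coordinates numbered from zero. Without auxiliary moments, $k=1$ and $b=r$. Throughout, $|\cdot|$ is the Euclidean norm.

**Assumption 2.1.** (i) For each $\theta$, the set $\Gamma(x,\theta)$ is nonempty with Borel graph in $x$, and $\varphi$ and the coordinates of $m$ are Borel and bounded in absolute value by $B$. (ii) The cost $\ell\ge0$ is $L$-Lipschitz, each $F_\theta$ has a finite mean, and each $\Gamma(x,\theta)$ contains a pair with $\int\ell(u-u')\,dF_\theta(u')\le B$.

**Remark 2.1.** With $\ell=\|\cdot\|_q^q$ and $r=\rho^q$, the first constraint says $\mathbb E[W_q^q(P_{U\mid Z},F_\theta)]\le\rho^q$. Taking $Z$ constant, with all covariates placed in $Y$, gives GR's neighborhood. Otherwise one budget relaxes both the shape and the exogeneity of the latent distribution. We do not impose exact independence of $U$ and $Z$. Under that restriction no general root-$n$ theorem is possible: a counterfactual binary choice probability can be the value of a monotone regression function at a point.

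Let $\Delta$ be the unit simplex in $\mathbb R^{1+k}$. For $t=(\theta,\omega)\in\mathcal T:=\Theta\times\Delta$, define the local problem, its transport value and the average of that value:
$$c_t(x,u')=\inf_{(u,y^\star)\in\Gamma(x,\theta)}\omega\cdot g,\qquad T_t(p,z)=\inf_{\pi\in\Pi(p,F_\theta)}\int c_t(y,z,u')\,d\pi,\qquad h(t)=\mathbb E[T_t(p(\cdot\mid Z),Z)]. \tag{2.2}$$
Here $\Pi$ denotes the set of couplings. The Lagrange multipliers are the ratios $\omega_j/\omega_0$, so they are unbounded. By Assumption 2.1, $c_t$ is $L$-Lipschitz in $u'$, with $c_t\ge-B$ and $\int c_t(x,\cdot)\,dF_\theta\le B$.

**Assumption 2.2.** $(\Theta,d_\Theta)$ is a compact metric space whose log $\varepsilon$-covering number is $O(\varepsilon^{-\gamma})$ for every $\gamma>0$. With $d(t,t')=d_\Theta(\theta,\theta')+|\omega-\omega'|$, there are functions $\delta_{t,t'}$ such that
$$\sup_p|T_t(p,z)-T_{t'}(p,z)|\le\delta_{t,t'}(z),\qquad \mathbb E[\delta_{t,t'}(Z)]\le C\,d(t,t').$$

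This is a continuity condition on the primitives, since one may take $\delta_{t,t'}=\int\sup_y|c_t-c_{t'}|\,dF_\theta+L\,W_1(F_\theta,F_{\theta'})$.

**Assumption 2.3.** One of the following holds, where $f$ ranges over smooth Lipschitz functions and $L,C_1,C_2>0$.

(a) Each $F_\theta$ is log-concave and satisfies $\mathrm{Var}_{F_\theta}(f)\le C_2\int|\nabla f|^2dF_\theta$. There are $\Lambda,L'\ge0$ and, for each $(t,z)$, an $L'$-Lipschitz function $e$ such that $c_t(y,z,\cdot)-e-\frac\Lambda2|\cdot|^2$ is concave for every $y$. In this case set
$$A=\Lambda C_2+2(L+L')\sqrt{C_2}.$$

(b) $\mathcal Y$ has $N$ elements, $2\le N<\infty$, and each $F_\theta$ satisfies $\int|f-\int f\,dF_\theta|\,dF_\theta\le C_1\int|\nabla f|\,dF_\theta$. In this case set
$$A=(N-1)LC_1.$$

If $\ell-\frac\Lambda2|\cdot|^2$ is concave, the concavity in (a) holds with $e=0$ in every model, because an infimum of concave functions is concave.

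**Example 1 (Arbitrary Outcomes).** Let the latent space be bounded, as GR's integrability condition requires. Let the baseline be log-concave on that space and let $q\ge2$. Extend each term $|v_j|^q$ of the cost linearly beyond the diameter of the space. Then (a) holds for any outcome space and any model. Alternatively, take $F=N(0,I)$ and the Huber cost, equal to $|v|^2/2$ for $|v|\le1$ and $|v|-1/2$ otherwise. Then (a) holds with $A=3$.

**Example 2 (Finitely Many Outcomes).** Consider multinomial choice, a binary game or network formation, with arbitrary exogenous covariates, $q=1$ and $F=N(0,I)$. Then (b) holds with $C_1=\sqrt{\pi/2}$ (Pisier (1986)).

**Example 3 (One Inequality).** Let $Y\in\{0,1\}$, let $F$ be uniform on $[0,1]^2$, and take $\ell=\|\cdot\|_1$ and $\varphi=u_2$. Require $U\in[0,1]^2$, and $U_1\le1/2$ whenever $Y=1$. At $r=0$ the model is the conditional moment inequality $p(1\mid Z)\le1/2$.

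### 2.2 Identification Results

We study the lower bound. Replacing $\varphi$ by $-\varphi$ handles the upper bound.

**Definition 2.1.** Let $V^\circ(b)$ be the infimum of $\mathbb E[\varphi]$ over $\theta\in\Theta$ and admissible laws satisfying (2.1), with $\inf\varnothing=\infty$. Set $V(b)=\lim_{\varepsilon\downarrow0}V^\circ(b+\varepsilon\mathbf 1)$.

Since $V(b)\le V^\circ(b)\le V(b-\varepsilon\mathbf 1)$, the two versions agree wherever $V$ is continuous.

**Proposition 2.1.** *Suppose Assumptions 2.1 and 2.2 hold. Then $V(b)\le\tau$ if and only if*
$$\min_{\theta\in\Theta}\max_{\omega\in\Delta}\,\{h(\theta,\omega)-\omega\cdot(\tau,b)\}\le0. \tag{2.3}$$

### 2.3 Smoothness in the Distribution of the Data

Fix $(t,z)$. A *score* is a measurable function $s:\mathcal Y\to[-\infty,B]$. It is *feasible* if $\int s\,dp'\le T_t(p',z)$ for every distribution $p'$. A feasible score is *optimal for $p$* if equality holds at $p'=p$. Optimal scores are normalized Kantorovich potentials.

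**Theorem 2.1.** *Suppose Assumptions 2.1 and 2.3 hold. Every distribution $p$ on $\mathcal Y$ has an optimal score $s_p$, which can be chosen measurable in $(y,z,p)$. For every feasible score $s$,*
$$\int\exp\Big(\frac{s-s_p}{A}\Big)\,dp\le1. \tag{2.4}$$
*Consequently $s_p$ is unique $p$-almost surely, and for every $p'$,*
$$0\le T_t(p',z)-\int s_p\,dp'\le A\,\mathrm{KL}(p'\,\|\,p). \tag{2.5}$$

Thus the transport value has no more curvature than $A$ times the negative entropy, although it contains no entropy penalty. For binary outcomes, both the condition on the baseline and the constant are exact.

**Proposition 2.2.** *Let $\mathcal Y=\{0,1\}$ and let $F$ have a finite mean. If (2.5) holds with constant $A$ for every pair of bounded 1-Lipschitz costs $c(0,\cdot)$ and $c(1,\cdot)$, then $F$ satisfies Assumption 2.3(b) with $C_1=A$.*

**Remark 2.2.** Lipschitz costs alone do not suffice with a continuum of outcomes. In Example 3, let $Z$ be constant and require $U_1=Y\in[0,1]$ instead. For $0<r<1/2$ and $P$ near the uniform law, $V(r)=1/2-r+W_1(P,\mathrm{Unif})$. This has a kink at the uniform law.

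## 3 Estimation

Let $X_1,\dots,X_n$ be i.i.d., and let each $p(\cdot\mid z)$ have a density with respect to a fixed $\sigma$-finite measure. A *forecaster* is a sequence of strictly positive conditional densities $\hat p_i(y\mid z)$, with $\hat p_i$ depending only on $X_1,\dots,X_{i-1}$. Its *regret* is
$$R_n=\sum_{i=1}^n\log\frac{p(Y_i\mid Z_i)}{\hat p_i(Y_i\mid Z_i)}.$$

Let $\mathcal T_n=\Theta_n\times\Delta_n$ be a product of $1/n$-nets, with $M_n$ points and $\log M_n\le n^{o(1)}$. For $t\in\mathcal T_n$, let $\hat s_{i,t}$ be the optimal score for $\hat p_i(\cdot\mid Z_i)$ at $(t,Z_i)$, evaluated at $Y_i$. Write $\hat h(t)$ and $\hat\sigma(t)$ for the empirical mean and standard deviation of these $n$ numbers.

For a critical value $\zeta\ge0$ and a constant $\eta\ge0$, define
$$\hat V_n(\zeta,\eta)=\inf\Big\{\tau\in[-B-1,B+1]:\ \min_{\theta\in\Theta_n}\max_{\omega\in\Delta_n}\Big[\hat h(t)-\frac{\zeta\hat\sigma(t)+\eta}{\sqrt n}-\omega\cdot(\tau,b)\Big]\le0\Big\}. \tag{3.1}$$
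The point estimator is $\hat V_n(0,0)$, and positive values of $\zeta$ give confidence bounds.

Let $s_t(y,z)$ be the optimal score for the true $p(\cdot\mid z)$, so that $h(t)=\mathbb E[s_t(X)]$. Let $\tilde h(t)$ and $\tilde\sigma(t)$ be the empirical mean and standard deviation of the unobserved values $s_t(X_i)$.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.3 hold. Fix any forecaster, any $n$ and $\varepsilon\in(0,1)$, and put $\lambda=\log(M_n/\varepsilon)$. With probability at least $1-2\varepsilon$, for all $t\in\mathcal T_n$,*
$$-\frac{A(R_n+\lambda)}n\le\hat h(t)-\tilde h(t)\le\frac{2A\lambda}n,\qquad|\hat\sigma(t)-\tilde\sigma(t)|\le\frac{A(2R_n+6\lambda+1)}{\sqrt n}.$$

The upper bound on $\hat h-\tilde h$ does not involve the regret. This is why poor forecasts do not damage coverage.

**Remark 3.1.** Expected regret is the sum of the forecasts' expected Kullback–Leibler errors, and $\mathbb E[e^{-R_n}]\le1$. So $R_n=o_P(\sqrt n)$ whenever the $i$th forecast has expected excess log-loss $o(i^{-1/2})$. For finitely supported data, Laplace's rule gives $R_n=O_P(\log n)$. Proposition 4.2 treats a case with continuous covariates.

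## 4 Consistency and Inference

### 4.1 Consistency and Efficiency

For compact $O\subset\Theta$, let $V_O$ be the bound with $\theta$ restricted to $O$. When $V(b)<\infty$, let $\Theta^*=\{\theta:V_{\{\theta\}}(b)=V(b)\}$ be the set of extremal parameters. It is nonempty and compact by (2.3).

**Definition 4.1.** The vector $b$ is *regular* if $V$ is finite and differentiable at $b$, and each $\theta\in\Theta^*$ has arbitrarily small compact neighborhoods $O$ for which $V_O$ is differentiable at $b$.

**Proposition 4.1.** *Suppose Assumptions 2.1 and 2.2 hold. Then Lebesgue-almost every $b$ with $V(b)<\infty$ is regular. If $\Theta^*$ is a singleton, $b$ is regular whenever $V$ is differentiable at $b$.*

At a regular $b$, define
$$\omega^*=\frac{(1,-\nabla V(b))}{1+\|\nabla V(b)\|_1}\in\Delta,\qquad \iota_\theta(x)=\frac{s_{\theta,\omega^*}(x)-h(\theta,\omega^*)}{\omega_0^*}.$$
Let $\mathbb B$ be the centered Gaussian process with covariance $\mathbb E[\iota_\theta\iota_{\theta'}]$, and let $\varsigma(\theta)$ be its standard deviation.

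**Theorem 4.1.** *Suppose Assumptions 2.1–2.3 hold and $b$ is regular.*

*(i) If $R_n=O_P(\nu_n)$ with $\nu_n=o(n)$, then $\hat V_n(0,0)-V(b)=O_P(n^{-1/2}+\nu_n/n)$.*

*(ii) If $R_n=o_P(\sqrt n)$, then*
$$\sqrt n\,\big(\hat V_n(\zeta,\eta)-V(b)\big)\rightsquigarrow\min_{\theta\in\Theta^*}\{\mathbb B(\theta)-\zeta\varsigma(\theta)\}-\eta/\omega_0^*.$$

*(iii) If $\Theta^*=\{\theta^*\}$, then $P\mapsto V(b)$ is pathwise differentiable in the nonparametric model, with efficient influence function $\iota_{\theta^*}$. If also $R_n=o_P(\sqrt n)$, then*
$$\hat V_n(0,0)-V(b)=\frac1n\sum_{i=1}^n\iota_{\theta^*}(X_i)+o_P(n^{-1/2}).$$

With a unique extremal parameter, differentiability in the radius therefore implies differentiability in the data. This includes the case where $\theta^*$ lies on the boundary of the identified set, so that Slater's condition fails and the optimal multipliers are unbounded. That case is typical when the target is a coordinate of $\theta$.

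The dependence on regret in part (i) has the best possible exponent.

**Proposition 4.2.** *In Example 3, let $r=1/4$ and let $Z$ be uniform on $[0,1]^{d_z}$. Let $p(1\mid\cdot)$ range over the functions in the unit Hölder ball of order $\beta$ with values in $[1/4,3/4]$. Then $r$ is regular for every such $P$, and some forecaster achieves $\nu_n/n=n^{-2\beta/(2\beta+d_z)}$. For every $\varepsilon>0$ and every estimator $\check V_n$,*
$$\liminf_{n\to\infty}\ \sup_P\ \Pr\nolimits_P\big(|\check V_n-V(r)|\ge n^{-2\beta/(2\beta+d_z)-\varepsilon}\big)\ge1/2.$$

### 4.2 Inference

Let $\mathcal P$ be the set of laws that have conditional densities as in Section 3 and satisfy Assumption 2.2 with a common constant $C$.

**Theorem 4.2.** *Suppose Assumptions 2.1–2.3 hold. Let $0<\alpha\le1/2$, and use any forecaster.*

*(i) Let $\zeta^2$ be the $1-\alpha$ quantile of $\chi^2_{k+1}$. For every $b$ and every $\eta>0$,*
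$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}\ \Pr\nolimits_P\big(\hat V_n(\zeta,\eta)\le V(b)\big)\ge1-\alpha.$$

*(ii) Let $\zeta$ be the $1-\alpha$ standard normal quantile. If $b$ is regular for $P$ and $\varsigma(\theta)>0$ for some $\theta\in\Theta^*$, then*
$$\liminf_{n\to\infty}\ \Pr\nolimits_P\big(\hat V_n(\zeta,0)\le V(b)\big)\ge1-\alpha.$$
*If in addition $\Theta^*$ is a singleton and $R_n=o_P(\sqrt n)$, the probability converges to $1-\alpha$.*

Applying the theorem to $\varphi$ and $-\varphi$ at level $\alpha/2$ gives an interval covering the whole identified set.

**Remark 4.1.** Part (i) covers $r=0$ and exact moment equalities, written as pairs of inequalities. These values of $b$ are not regular, so Theorem 4.1 does not apply to them. Theorem 4.1 and part (ii) are pointwise in $P$.

## 5 Application: The Airline Entry Game

We verify the assumptions for GR's specification of the game of Ciliberto and Tamer (2009). There are $K$ airlines. Airline $j$ enters when
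$$U_j\le Z_j^\top\beta+\delta\sum_{j'\ne j}Y_{j'},$$
with either action allowed at a tie. Equilibrium selection is unrestricted. The counterfactual sets the Wright Amendment indicator $WA$ to zero, and $\varphi=Y_1^\star\cdot WA$.

Take $F=N(0,I_K)$, $\ell=\|\cdot\|_1$, bounded covariates and a polytope of parameters. We take the baseline to be independent of the covariates, which GR's empirical exercise does not.

The game has an exact potential, so a counterfactual equilibrium exists for every $u$. For each $y^\star$, the values of $u$ allowed by $\Gamma(x,\theta)$ form a closed box, possibly empty. Its finite endpoints in coordinate $j$ lie among $2K$ bounded thresholds $a_{j1},\dots,a_{j,2K}$, one factual and one counterfactual for each number of rival entrants. Assumption 2.1 follows with $L=\sqrt K$.

Next put $e(u')=\omega_1\sum_{j,l}|u'_j-a_{jl}|$. For each nonempty box, $\omega_1$ times the $\ell_1$ distance to the box, minus $e$, is concave. Taking the minimum over boxes gives Assumption 2.3(a) with $\Lambda=0$, $C_2=1$ and $L'=2K^{3/2}$. Hence
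$$A=2(2K+1)\sqrt K,$$
which is polynomial in $K$ although there are $2^K$ outcomes.

Whether a box is empty depends on $\theta$ only through the signs of the linear forms $l\delta-w\beta_{WA}$, for $|l|<K$ and $w\in\{0,1\}$. Split the polytope into the finitely many cells on which these signs are constant, counting zero as a sign. Let $\Theta$ be the disjoint union of the closures of the cells, each carrying its own cell's list of nonempty boxes. A box that is nonempty on a cell remains nonempty on its closure, so $V$ is unchanged. On each piece, $c_t$ is Lipschitz in $t$ with constant $O(1+|u'|)$. This gives Assumption 2.2.

Here $k=1$. The critical value $2.45$ therefore gives a uniformly valid 95% lower confidence bound at every radius, for any fixed number of airlines. Under the conditions of Theorem 4.2(ii), the value $1.645$ suffices.

## 6 Conclusion

A Wasserstein neighborhood makes counterfactual bounds both more credible and easier to estimate. At almost every radius, estimating the sharp bound reduces to estimating means, at a cost no greater than a constant times the average regret from forecasting the outcomes.

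Our results are statistical. We assume the transport problems are solved exactly, and we do not bound the cost of searching over $\theta$. Costs of superlinear growth on unbounded latent spaces also remain to be treated.

---

# Supplementary Material

## S.1 Background Material

"Measurable" means universally measurable. We use the following facts.

**F1 (Selection).** Partial infima of lower semianalytic functions over analytic sets, and their integrals against Borel kernels, are lower semianalytic. Such infima admit measurable $\varepsilon$-minimizers. An upper semicontinuous function on the product of a metric space and a compact metric space has a Borel maximizer in its second argument. See Bertsekas and Shreve (1978), Propositions 7.33, 7.47, 7.48 and 7.50.

**F2 (Duality).** For a continuous cost $c$ on a product of Polish spaces that is bounded below, the transport value is the supremum of $\int\psi\,dp+\int f\,dF$ over bounded continuous pairs with $\psi+f\le c$. See Villani (2009), Theorem 5.10.

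**F3 (Bochner).** Let $F$ have a smooth positive log-concave density $\varrho$, and put $\mathcal L\chi=\varrho^{-1}\mathrm{div}(\varrho\nabla\chi)$. For $\chi\in C_c^\infty$ we have $\int\|D^2\chi\|_{HS}^2\,dF\le\int(\mathcal L\chi)^2dF$. The functions $\mathcal L\chi$ are dense in the mean-zero subspace of $L^2(F)$. See Cordero-Erausquelin et al. (2004).

**F4 (Monotone functions).** A real function on $\mathbb R^k$ that is nonincreasing in each coordinate is Fréchet differentiable almost everywhere. See Chabrillac and Crouzeix (1987).

**F5 (Maximal inequality).** Take $M\ge2$ functions bounded by $H$, with $L^2(P)$ norms at most $\sigma$. The expected maximum absolute value of their empirical process is $O(\sigma\sqrt{\log M}+H\log M/\sqrt n)$. See van der Vaart and Wellner (1996), Lemmas 2.2.9 and 2.2.10.

**F6 (Co-area).** For smooth Lipschitz $f$, we have $\int|\nabla f|\,dF\ge\int F^+(\{f\ge\xi\})\,d\xi$, where $F^+$ is the lower Minkowski boundary measure. See Bobkov and Houdré (1997).

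## S.2 Proofs

For $H:\mathcal T\to\mathbb R$, $O\subset\Theta$ and $a\in\mathbb R^{1+k}$, write
$$D_O(H,a)=\inf_{\theta\in O}\sup_{\omega\in\Delta}\{H(\theta,\omega)-\omega\cdot a\}.$$
Put $a^*=(V(b),b)$. For $\theta\in\Theta^*$, let $\Omega(\theta)=\{\omega:h(\theta,\omega)=\omega\cdot a^*\}$. This set is convex, because $h(\theta,\omega)-\omega\cdot a^*$ is concave in $\omega$ and nonpositive.

Let $\pi_n:\mathcal T\to\mathcal T_n$ send each coordinate to a nearest grid point. The lemmas in Section S.2.2 use only the results of Sections 2 and 3.

### S.2.1 Proofs of the Results in the Main Text

**Proof of Proposition 2.1.** Let $S_\theta$ be the closure of the set of vectors $\mathbb E[g]+v$, where $v\ge0$ and the law is admissible at $\theta$ with $\mathbb E[g]$ finite. Admissible laws can be mixed, so $S_\theta$ is convex.

Given $Z=z$, the pair $(Y,U')$ couples $p(\cdot\mid z)$ and $F_\theta$. Hence $\omega\cdot\mathbb E[g]\ge h(\theta,\omega)$. Conversely, use F1 to select an $\varepsilon$-optimal coupling for each $z$, and then an $\varepsilon$-optimal pair $(U,Y^\star)$ in the local problem. On $\{|U|>M\}$, replace this pair by one from Assumption 2.1(ii). This makes $\mathbb E[g]$ finite and changes $\mathbb E[\omega\cdot g]$ by $o(1)$ as $M\to\infty$. Therefore
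$$h(\theta,\omega)=\inf_{a\in S_\theta}\omega\cdot a.$$

By separation, $a\in S_\theta$ if and only if $D_{\{\theta\}}(h,a)\le0$. Since $h$ is continuous and $\Theta$ is compact, $\bigcup_\theta S_\theta$ is closed. It therefore equals the closure of the set of all attainable vectors, which is $\{(\tau,b):V(b)\le\tau\}$. ∎

**Proof of Theorem 2.1.** Suppress $(t,z)$, and write $c_y(u)$, $F$ and $T$.

*Step 1: Existence.* Let $\mathcal C$ be the set of $L$-Lipschitz functions $c\ge-B$ with $\int c\,dF\le B$. Let $\mathcal F$ be the set of $L$-Lipschitz functions with $F$-mean zero. Both are compact under locally uniform convergence. The value $T(p)$ depends only on the image of $p$ under the map $y\mapsto c_y\in\mathcal C$.

Apply F2 on $\mathcal C\times\mathbb R^{d_u}$. Replace $f$ by the $L$-Lipschitz function $\inf_c\{c-\psi(c)\}$, center it, and optimize over $\psi$. This gives
$$T(p)=\sup_{f\in\mathcal F}\int\inf_u\{c_y(u)-f(u)\}\,dp(y).$$
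Each integrand is a feasible score. It is at most $B$ and is upper semicontinuous in $(c_y,f)$. By F1 the supremum is attained measurably.

*Step 2: A Hessian bound.* Take finitely many outcomes with smooth costs. In case (a), replace $c_y$ by $c_y-e+\int e\,dF$, which leaves $T$ unchanged, and suppose for now that $F$ is as in F3. Then $|\nabla c_y|\le\bar L:=L+L'$ and $D^2c_y\preceq\Lambda I$.

For $\varepsilon>0$ and a vector $\psi$, put
$$\Phi(u)=\varepsilon\log\sum_ye^{(\psi_y-c_y(u))/\varepsilon},\qquad G(\psi)=\int\Phi\,dF.$$
Within this step let $U\sim F$ and $\Pr(Y=y\mid U)=e^{(\psi_y-c_y(U)-\Phi(U))/\varepsilon}$. Then $\nabla G(\psi)$ is the law $p$ of $Y$. Moreover $v^\top\nabla^2G\,v=\mathcal E(v)/\varepsilon$, where $\mathcal E(v)=\mathbb E[\mathrm{Var}(v_Y\mid U)]$. We claim that
$$v^\top\nabla^2G(\psi)\,v\ge\frac{\mathrm{Var}_p(v)}{A+\varepsilon}. \tag{S.1}$$
Let $f(u)=\mathbb E[v_Y\mid U=u]$. Since $\mathrm{Var}_p(v)=\mathcal E(v)+\mathrm{Var}_F(f)$, it suffices to show $\mathrm{Var}_F(f)\le A\,\mathcal E(v)/\varepsilon$. Differentiation gives
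$$\nabla f=-\varepsilon^{-1}\mathrm{Cov}(v_Y,\nabla c_Y\mid U),\qquad D^2\Phi=\varepsilon^{-1}\mathrm{Cov}(\nabla c_Y\mid U)-\mathbb E[D^2c_Y\mid U].$$

*Case (a).* Take $\chi\in C_c^\infty$ and $w=\nabla\chi$, and let $\|\cdot\|$ be the $L^2(F)$ norm. The identity $\|w\|^2=-\int\chi\,\mathcal L\chi\,dF$ and the Poincaré inequality give $\|w\|\le\sqrt{C_2}\,\|\mathcal L\chi\|$. Integrate by parts, and use $|\nabla\Phi|\le\bar L$ and F3:
$$\int w^\top D^2\Phi\,w\,dF=-\int(w\cdot\nabla\Phi)\,\mathcal L\chi\,dF-\int\nabla\Phi^\top D^2\chi\,w\,dF\le2\bar L\,\|w\|\,\|\mathcal L\chi\|.$$
Hence
$$\varepsilon^{-1}\,\mathbb E[\mathrm{Var}(w\cdot\nabla c_Y\mid U)]\le\Lambda\|w\|^2+2\bar L\,\|w\|\,\|\mathcal L\chi\|\le A\|\mathcal L\chi\|^2.$$
By Cauchy–Schwarz,
$$\Big(\int f\,\mathcal L\chi\,dF\Big)^2=\Big(\int\nabla f\cdot w\,dF\Big)^2\le\frac{A\,\mathcal E(v)}\varepsilon\,\|\mathcal L\chi\|^2.$$
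The density statement in F3 proves the claim.

*Case (b).* For a set $S$ of outcomes, let $f_S(u)=\Pr(Y\in S\mid U=u)$. The formula for $\nabla f$ gives $|\nabla f_S|\le2Lf_S(1-f_S)/\varepsilon$. Thus
$$\mathrm{Var}(f_S)=\mathbb E\big[(f_S-\mathbb Ef_S)(f_S-\tfrac12)\big]\le\tfrac12\,\mathbb E|f_S-\mathbb Ef_S|\le\frac{LC_1}\varepsilon\,\mathcal E(\mathbb 1_S).$$
Up to a constant, $v=\sum_{j=1}^{N-1}a_j\mathbb 1_{S_j}$ with $a_j\ge0$ and nested sets $S_j$. Nested indicators have nonnegative covariance under every law. Therefore
$$\mathrm{Var}(f)\le(N-1)\sum_ja_j^2\,\mathrm{Var}(f_{S_j})\le\frac A\varepsilon\sum_ja_j^2\,\mathcal E(\mathbb 1_{S_j})\le\frac A\varepsilon\,\mathcal E(v).$$

*Step 3: The primal inequality.* Let $T_\varepsilon(p)=\sup_\psi\{\psi\cdot p-G(\psi)\}$. For strictly positive $p$ the supremum is attained, because $G(\psi)\ge\max_y\{\psi_y-\int c_y\,dF\}$. By (S.1), $\nabla^2G$ is positive definite modulo constants. So $T_\varepsilon$ is twice differentiable, and for $\sum_y\dot p_y=0$,
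$$\dot p^\top\nabla^2T_\varepsilon(p)\,\dot p=\sup_v\{2v\cdot\dot p-v^\top\nabla^2G\,v\}\le(A+\varepsilon)\sum_y\dot p_y^2/p_y.$$
Thus $T_\varepsilon(p)-(A+\varepsilon)\sum_yp_y\log p_y$ is concave.

The function $\Phi$ is uniformly within $O(\varepsilon)$ of $\max_y(\psi_y-c_y)$, so $T_\varepsilon\to T$ by duality. Hence $T(p)-A\sum_yp_y\log p_y$ is concave. This extends to the closed simplex, on which the finite, convex and lower semicontinuous function $T$ is continuous.

To remove the smoothness assumptions, convolve the costs with $N(0,\xi I)$. In case (a), do so after subtracting $e$, and convolve $F$ as well. This preserves the Lipschitz bounds, the concavity and log-concavity. It raises $C_2$ by at most $\xi$ and changes $T$ by $O(\sqrt\xi)$. Let $\xi\to0$.

For $p=(1-a)p_0+ap_1$, the concavity just proved reads
$$(1-a)T(p_0)+aT(p_1)-T(p)\le A\big[(1-a)\,\mathrm{KL}(p_0\|p)+a\,\mathrm{KL}(p_1\|p)\big]. \tag{S.2}$$
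For general $\mathcal Y$ in case (a), partition $\mathcal C$ into finitely many small Borel sets. Replace each $y$ by a representative outcome whose cost lies in the same set. The divergences do not increase. The change in cost tends to zero locally uniformly and is $O(1+|u|)$, so the change in $T$ tends to zero. Hence (S.2) holds in general.

*Step 4: Conclusion.* Let $p_1$ have a bounded density with respect to $p$. For small $a$, put $p_0=(p-ap_1)/(1-a)$. Then $\mathrm{KL}(p_0\|p)=O(a^2)$, and feasibility of $s_p$ gives $(1-a)T(p_0)\ge T(p)-a\int s_p\,dp_1$. Divide (S.2) by $a$ and let $a\to0$. For every feasible $s$,
$$\int(s-s_p)\,dp_1\le T(p_1)-\int s_p\,dp_1\le A\,\mathrm{KL}(p_1\|p).$$
Put $w=(s-s_p)/A$ and $I_M=\int_{|w|\le M}e^w\,dp$. If $I_M>0$, the choice $dp_1=I_M^{-1}e^w\mathbb 1\{|w|\le M\}\,dp$ gives $\log I_M\le0$. Letting $M\to\infty$ proves (2.4).

Uniqueness follows from strict convexity of the exponential. For (2.5), take $s=s_{p'}$ and use the entropy inequality $\int w\,dp'\le\mathrm{KL}(p'\|p)+\log\int e^w\,dp$. ∎

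**Proof of Proposition 2.2.** Take $c(1,\cdot)=f$ and $c(0,\cdot)=-f$. Let $Q$ be the quantile function of $f$ under $F$, and let $p=\Pr(Y=1)$. Then $T(p)=2\int_0^pQ-\int f\,dF$.

By (2.5), the function $T(p)-A[p\log p+(1-p)\log(1-p)]$ is supported from above by a line at every interior point, so it is concave. Hence $Q$ is locally Lipschitz, with $2Q'(p)\le A/(p(1-p))$.

For a closed set $S$ with $0<F(S)<1$, take $f=\min\{\mathrm{dist}(\cdot,S),1\}$. Then $Q$ vanishes on $(0,F(S)]$, so $F^+(S)\ge2F(S)(1-F(S))/A$. Finally, for smooth Lipschitz $f$, the layer-cake formula and F6 give
$$\int\Big|f-\int f\,dF\Big|\,dF\le\int2F(f\ge\xi)\,F(f<\xi)\,d\xi\le A\int|\nabla f|\,dF.\qquad∎$$

**Proof of Theorem 3.1.** Fix $t$ and put $W_i=(s_t(X_i)-\hat s_{i,t})/A$, which is almost surely finite. Condition on the past and on $Z_i$. Apply (2.4) first at $p(\cdot\mid Z_i)$ and then at $\hat p_i(\cdot\mid Z_i)$. This shows that each of
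$$\frac{1+e^{-W_i}}2=e^{-W_i/2}\cosh(W_i/2)\qquad\text{and}\qquad e^{W_i}\,\frac{\hat p_i(Y_i\mid Z_i)}{p(Y_i\mid Z_i)}$$
has conditional mean at most one. Their products over $i$ therefore have mean at most one.

By Markov's inequality and a union bound, with probability at least $1-2\varepsilon$, for all $t\in\mathcal T_n$,
$$0\le\sum_i\log\cosh(W_i/2)\le J_t:=\tfrac12\sum_iW_i+\lambda,\qquad\sum_iW_i\le R_n+\lambda.$$
The first claim follows, since $\hat h-\tilde h=-A\sum_iW_i/n$.

If $a=\log\cosh\xi$, then $|\xi|=a+\log(1+\sqrt{1-e^{-2a}})\le a+\sqrt{2a}$. Consequently
$$\Big(\sum_iW_i^2\Big)^{1/2}\le2\big(J_t+\sqrt{2J_t}\big),\qquad\sum_i|W_i|\le2\big(J_t+\sqrt{2nJ_t}\big). \tag{S.3}$$
The first bound is at most $4J_t+1\le2R_n+6\lambda+1$. The second claim follows from $|\hat\sigma-\tilde\sigma|\le A(\sum_iW_i^2/n)^{1/2}$. ∎

**Proof of Proposition 4.1.** Let $O$ range over $\Theta$ and the closed balls with rational radii and centers in a countable dense set. By F4, outside a null set all the functions $\min\{V_O,B+1\}$ are differentiable. At such a point, if $V_O(b)<\infty$ then $V_O(b)\le B$, so $V_O$ is itself differentiable. This proves the first claim.

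Suppose $\Theta^*=\{\theta^*\}$. Let $O$ be a compact neighborhood of $\theta^*$, and let $O'$ be the closure of its complement. By (2.3), $V_{O'}$ is lower semicontinuous and $V_{O'}(b)>V(b)$. If $V$ is differentiable at $b$, it follows that $V_O=V$ near $b$. ∎

**Proof of Theorem 4.1.** (i) By Theorem 3.1 and Lemma S.2.2, the min-max in (3.1) differs from $D_\Theta(h,(\tau,b))$ by $O_P(n^{-1/2}+\nu_n/n)$, uniformly in $\tau$. Both are nonincreasing in $\tau$. By (S.4), the latter equals $-\omega_0^*(\tau-V(b))+o(|\tau-V(b)|)$. The rate follows.

(ii) Put
$$\hat\Psi_n=\sqrt n\,\Big\{\Big(\hat h-\frac{\zeta\hat\sigma+\eta}{\sqrt n}\Big)\circ\pi_n-h\Big\}.$$
Theorem 3.1 and Lemma S.2.2 give $\hat\Psi_n\rightsquigarrow\Psi:=\mathbb G-\zeta\sigma-\eta$.

We check that $\Psi$ satisfies the hypothesis of Lemma S.2.4. For $\theta\in\Theta^*$, the function $h(\theta,\cdot)$ is linear on $\Omega(\theta)$. By Lemma S.2.1(iii) and (iv), the map $\omega\mapsto s_{\theta,\omega}\in L^2(P)$ is affine there. Since $\sum_j\omega_j=1$, it is the restriction of a linear map. Thus $\sigma(\theta,\omega)=|\Sigma_\theta^{1/2}\omega|$ on $\Omega(\theta)$ for some covariance matrix $\Sigma_\theta$.

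Likewise, $\mathbb G$ almost surely satisfies the midpoint identity on a countable dense set of triples $(\theta,\omega,\omega')$ with $\theta\in\Theta^*$ and $\omega,\omega'\in\Omega(\theta)$. By continuity it is linear on every $\Omega(\theta)$ simultaneously. On $\Omega(\theta)$, therefore, $\Psi(\theta,\omega)$ is the minimum of $\omega\cdot v$ over an ellipsoid. The same is true of $\Psi-\xi\omega_0$ for every real $\xi$.

At $\tau=V(b)+\xi/\sqrt n$, the min-max in (3.1) equals
$$D_\Theta\big(h+n^{-1/2}(\hat\Psi_n-\xi\omega_0),\,a^*\big)+O(1/n).$$
Consider any deterministic sequence of paths converging uniformly to such a $\Psi$. By Lemma S.2.4, $\sqrt n$ times this quantity tends to $\min_{\Theta^*}\Psi(\theta,\omega^*)-\xi\omega_0^*$. By monotonicity in $\xi$,
$$\sqrt n\,(\hat V_n-V(b))\to\min_{\theta\in\Theta^*}\Psi(\theta,\omega^*)/\omega_0^*.$$
The extended continuous mapping theorem proves (ii), jointly with the convergence of $\hat\Psi_n$.

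(iii) Take $\zeta=\eta=0$. The joint convergence gives $\sqrt n(\hat V_n-V(b))=\hat\Psi_n(\theta^*,\omega^*)/\omega_0^*+o_P(1)$. Theorem 3.1 and Lemma S.2.1(iii) turn this into the stated expansion.

For differentiability, let $dP_\varepsilon=(1+\varepsilon f)\,dP$, with $f$ bounded and of mean zero. For small $\varepsilon$, Assumption 2.2 holds for $P_\varepsilon$ with constant $2C$. By (2.5) and the chain rule for divergences,
$$0\le h_{P_\varepsilon}(t)-h(t)-\varepsilon\,\mathbb E[fs_t]\le A\,\mathrm{KL}(P_\varepsilon\|P)=O(\varepsilon^2),$$
uniformly in $t$. The direction $t\mapsto\mathbb E[fs_t]$ is continuous, and it is linear on $\Omega(\theta^*)$. Applying Lemma S.2.4 as above, to $f$ and to $-f$, gives $V_{P_\varepsilon}(b)=V(b)+\varepsilon\,\mathbb E[f\iota_{\theta^*}]+o(\varepsilon)$. Such functions $f$ are dense in the mean-zero subspace of $L^2(P)$, so $\iota_{\theta^*}$ is the efficient influence function. ∎

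**Proof of Proposition 4.2.** Write $p(z)=p(1\mid z)$. The cheapest way to satisfy the restriction assigns $Y=1$ to the lowest values of $U_1'$, at cost $r_0=\frac12\mathbb E[(p(Z)-\frac12)_+^2]\le\frac1{32}$. The remaining budget lowers $\mathbb E[U_2]$ one for one. So $V(r)=\frac12-r+r_0$ near $r=\frac14$, and this radius is regular.

For the forecaster, use the Bayes predictive density from a uniform prior on a sup-norm $\xi$-net of the class. Its expected regret is $O(\xi^{-d_z/\beta}+n\xi^2)$. Take $\xi=n^{-1/(2\beta+d_z)}$.

The lower bound uses the standard method of matching moments. Fix an integer $J$. Since $v_+^2$ is not a polynomial, the Hahn–Banach theorem gives laws $\mu_0,\mu_1$ on $[-1,1]$ with equal moments through order $J$ and different means of $v_+^2$.

Split the cube into $M=l^{d_z}$ congruent cells, where $l=\lceil n^{1/(2\beta+d_z)+\varepsilon'}\rceil$ and $0<2\beta\varepsilon'<\varepsilon$. Let $w_j$ be a fixed smooth bump with values in $[0,1]$, rescaled to cell $j$. Put
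$$p=\tfrac12+a\sum_jv_jw_j,\qquad a=a_0\,l^{-\beta},$$
with the $v_j$ drawn independently from $\mu_0$ or from $\mu_1$. For small $a_0$, every such $p$ lies in the class. By the law of large numbers, the values of $V(r)$ under the two priors are separated by a constant times $a^2$, with probability tending to one.

Given the covariates, both mixtures factor over cells. In a cell with $n_j$ observations, the density of the outcomes relative to fair coins is $\int\prod_i[1+2avw_j(Z_i)(2Y_i-1)]\,d\mu(v)$. Expand the product and use orthogonality. The two cell laws have squared total variation distance at most $\sum_{i>J}\binom{n_j}i(4a^2)^i$.

Now $\mathbb E\binom{n_j}i\le(n/M)^i/i!$, and $a^2n/M=O(n^{-\varepsilon'(2\beta+d_z)})$. So the total variation distance between the full mixtures is $O\big(M(a^2n/M)^{(J+1)/2}\big)$. This tends to zero for $J$ large enough. An estimator violating the claim would distinguish the two mixtures. ∎

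**Proof of Theorem 4.2.** By Lemma S.2.3, the min-max in (3.1) is at most its counterpart built from $(\tilde h,\tilde\sigma)$, plus $o_P(n^{-1/2})$.

(i) Take a sequence $P_n$ along which coverage approaches the liminf. We may assume $V_{P_n}(b)<\infty$. Put $a_n=(V_{P_n}(b),b)$ and choose extremal parameters $\theta_n$. The functions
$$j_n(\omega)=h_{P_n}(\theta_n,\omega)-\omega\cdot a_n$$
are concave and uniformly Lipschitz, with maximum zero. Pass to a subsequence on which $\theta_n\to\theta$, $j_n\to j$ uniformly, and Lemma S.2.2 applies. The set $\Omega=\{j=0\}$ is nonempty and convex.

For $\omega,\omega'\in\Omega$, the midpoint defect in Lemma S.2.1(iv) tends to zero. So $\mathbb G(\theta,\cdot)$ is affine on $\Omega$, and its values there span a Gaussian space of dimension at most $k+1$. By Cauchy–Schwarz in an orthonormal basis of that space,
$$\Pr\Big(\max_{\omega\in\Omega}\,(\mathbb G-\zeta\sigma)(\theta,\omega)\le0\Big)\ge\Pr(\chi^2_{k+1}\le\zeta^2)=1-\alpha.$$

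Evaluate (3.1) at $\tau=V_{P_n}(b)$, using the grid point nearest $\theta_n$. For any fixed $M$ and all $n\ge M^2$, the min-max multiplied by $\sqrt n$ is at most
$$\sup_\omega\{Mj_n(\omega)+\Psi_n(\theta_n,\omega)\}-\eta+o_P(1),$$
with $\Psi_n$ as in Lemma S.2.2. The supremum converges in distribution to $\max_\omega\{Mj(\omega)+(\mathbb G-\zeta\sigma)(\theta,\omega)\}$. As $M\to\infty$, this decreases to the maximum of $(\mathbb G-\zeta\sigma)(\theta,\cdot)$ over $\Omega$. Since $\eta>0$, the portmanteau theorem proves the claim.

(ii) By the argument for Theorem 4.1(ii), $\sqrt n$ times the min-max built from $(\tilde h,\tilde\sigma)$ at $\tau=V(b)$ converges in distribution to $\omega_0^*\min_{\Theta^*}\{\mathbb B-\zeta\varsigma\}$. This is strictly negative with probability at least $1-\alpha$, which gives coverage. Exactness follows from Theorem 4.1(ii). ∎

### S.2.2 Proofs of Supporting Results

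Assumptions 2.1–2.3 are maintained. The constant $C'$ below is the same for all $P\in\mathcal P$.

**Lemma S.2.1.** *(i) For $\xi\ge0$, $\Pr(|s_t(X)|>B+A\xi)\le e^{-\xi}$.*

*(ii) If $s(\cdot,z)$ is feasible at $(t,z)$ for every $z$ and $\mathbb E[s]\ge h(t)-\varepsilon$, then $\mathbb E|s-s_t|\le3\varepsilon+\sqrt{3A\varepsilon}$.*

*(iii) $\|s_t-s_{t'}\|_{L^2(P)}\le C'd(t,t')^{1/6}$.*

*(iv) Let $\bar\omega=(\omega+\omega')/2$ and $\varepsilon=h(\theta,\bar\omega)-\frac12[h(\theta,\omega)+h(\theta,\omega')]$. Then*
$$\big\|s_{\theta,\bar\omega}-\tfrac12(s_{\theta,\omega}+s_{\theta,\omega'})\big\|_{L^2(P)}\le C'\varepsilon^{1/6}.$$

**Proof.** (i) We have $s_t\le B$. For the lower tail, apply (2.4) to the feasible score $s\equiv-B$.

(ii) Put $W=(s_t-s)/A$. By (2.4), $\mathbb E[e^{-W}-1+W]\le\varepsilon/A$. The integrand is at least $\min\{W^2,|W|\}/3$. Split $\mathbb E|W|$ according to whether $|W|\le1$.

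(iii) and (iv). Apply (ii) to $s_{t'}-\delta_{t,t'}$ at $t$, and to $\frac12(s_{\theta,\omega}+s_{\theta,\omega'})$ at $(\theta,\bar\omega)$. The latter score is feasible because $T_t$ is concave in $\omega$. Then use $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$ and the fourth-moment bound implied by (i). ∎

**Lemma S.2.2.** *Every sequence $P_n\in\mathcal P$ has a subsequence along which $\mathrm{Cov}_{P_n}(s_t,s_{t'})$ converges uniformly. Along any sequence with this property,*
$$\Psi_n:=\sqrt n\,\big\{(\tilde h-\zeta\tilde\sigma/\sqrt n)\circ\pi_n-h_{P_n}\big\}\rightsquigarrow\mathbb G-\zeta\sigma\quad\text{in }\ell^\infty(\mathcal T),$$
*where $\mathbb G$ is a continuous centered Gaussian process with the limiting covariance and standard deviation $\sigma$.*

**Proof.** The first claim follows from Lemma S.2.1(i), (iii) and the Arzelà–Ascoli theorem. Finite-dimensional convergence of $\sqrt n(\tilde h\circ\pi_n-h_{P_n})$ follows from Lyapunov's theorem, because $|h_{P_n}\circ\pi_n-h_{P_n}|=O(1/n)$.

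Truncate the scores at $\pm H_n$, where $H_n=B+A\log(n^2M_n)=n^{o(1)}$. By Lemma S.2.1(i), the sample values on the grid are unchanged with probability at least $1-1/n$. The first two moments change by $o(1/n)$, and $L^2$ distances do not increase. Hoeffding's inequality and a union bound give uniform consistency of $\tilde\sigma$.

For equicontinuity, chain through $2^{-j}$-nets of $\mathcal T_n$ for $j_0\le j\le\lceil\log_2n\rceil$, ending with $\mathcal T_n$ itself. Use F5, Lemma S.2.1(iii) and $\gamma=1/6$ in Assumption 2.2. The expected modulus of the empirical process at scale $2^{-j_0}$ is then at most a constant times
$$\sum_{j\ge j_0}2^{-j/6}\,2^{j/12}+n^{-1/6+o(1)}.$$
This vanishes as $n\to\infty$ and then $j_0\to\infty$. ∎

**Lemma S.2.3.** *For fixed $\zeta\ge0$, uniformly over $P\in\mathcal P$ and over forecasters,*
$$\max_{t\in\mathcal T_n}\big\{\sqrt n\,(\hat h-\tilde h)+\zeta(\tilde\sigma-\hat\sigma)\big\}\le o_P(1).$$

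**Proof.** Work on the event in the proof of Theorem 3.1 with $\varepsilon=1/n$, intersected with $\{\max_{i,t}|s_t(X_i)|\le H_n\}$. Its probability is at least $1-3/n$. The first term equals $-2A(J_t-\lambda)/\sqrt n$, where $J_t\ge0$ and $\lambda=n^{o(1)}$.

If $J_t>n^{3/4}$, the whole expression is negative for large $n$, since $\tilde\sigma\le H_n$. Otherwise the first term is at most $2A\lambda/\sqrt n$, and (S.3) gives
$$\hat\sigma^2\ge\tilde\sigma^2-\frac{4AH_n}n\sum_i|W_i|\ge\tilde\sigma^2-n^{-1/8+o(1)}.\qquad∎$$

**Lemma S.2.4.** *Let $b$ be regular. For $O=\Theta$, and for each neighborhood $O$ in Definition 4.1,*
$$D_O(h,a^*+v)=-\omega^*\cdot v+o(|v|). \tag{S.4}$$
*Suppose further that $\varepsilon_n\downarrow0$ and $\Psi_n\to\Psi$ uniformly, with $\Psi$ continuous. Suppose that for each $\theta\in\Theta^*$ there is a compact convex set $\mathcal K_\theta$ with $\Psi(\theta,\omega)=\min_{v\in\mathcal K_\theta}\omega\cdot v$ on $\Omega(\theta)$. Then*
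$$\varepsilon_n^{-1}D_\Theta(h+\varepsilon_n\Psi_n,a^*)\to\min_{\theta\in\Theta^*}\Psi(\theta,\omega^*).$$

**Proof.** We have $V_O\ge V$ with equality at $b$, so $\nabla V_O(b)=\nabla V(b)$. Write $v=(v_0,v')$. By Proposition 2.1, $D_O(h,a^*+v)\le\xi$ if and only if
$$V(b)+v_0+\xi-V_O(b+v'+\xi\mathbf 1)\ge0.$$
The left side equals $(\omega^*\cdot v+\xi)/\omega_0^*+o(|v|+|\xi|)$. This proves (S.4). In particular, $D_{\{\theta\}}(h,a^*)\ge0$ for all $\theta$, with equality exactly on $\Theta^*$.

Next we show that $\omega^*\in\Omega(\theta)$ for $\theta\in\Theta^*$. The convex function $D_{\{\theta\}}(h,\cdot)$ lies above $D_\Theta(h,\cdot)$ and touches it at $a^*$. By (S.4), it has $-\omega^*$ as a subgradient there. It is nonpositive on $S_\theta$, so $\omega^*\cdot a\ge\omega^*\cdot a^*$ for all $a\in S_\theta$. Since $a^*\in S_\theta$, we get $h(\theta,\omega^*)=\omega^*\cdot a^*$.

Fix $\delta>0$ and $\theta_0\in\Theta^*$. Put $\Psi^0(\omega)=\min_{v\in\mathcal K_{\theta_0}}\omega\cdot v$ for all $\omega\in\Delta$. The set $\mathcal N=\{\omega:|\Psi(\theta_0,\omega)-\Psi^0(\omega)|<\delta\}$ is open and contains $\Omega(\theta_0)$. Choose a neighborhood $O$ of $\theta_0$ as in Definition 4.1, so small that:

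- $|\Psi-\Psi^0|\le2\delta$ on $O\times\mathcal N$;
- $h-\omega\cdot a^*$ is bounded above by a negative constant on $O\times(\Delta\setminus\mathcal N)$.

For each $\theta$, the supremum of $h-\omega\cdot a^*$ over $\Delta$ is nonnegative. So for $\theta\in O$ and large $n$, the supremum can be restricted to $\mathcal N$ after any $O(\varepsilon_n)$ perturbation. Hence
$$\big|D_O(h+\varepsilon_n\Psi_n,a^*)-D_O(h+\varepsilon_n\Psi^0,a^*)\big|\le3\delta\varepsilon_n.$$
Since $h$ is continuous and concave in $\omega$, the minimax theorem and (S.4) give
$$D_O(h+\varepsilon_n\Psi^0,a^*)=\min_{v\in\mathcal K_{\theta_0}}D_O(h,a^*-\varepsilon_nv)=\varepsilon_n\Psi^0(\omega^*)+o(\varepsilon_n).$$
Here $\Psi^0(\omega^*)=\Psi(\theta_0,\omega^*)$, which is within $2\delta$ of $\Psi(\theta,\omega^*)$ for every $\theta\in O$.

Finally, cover $\Theta^*$ by the interiors of finitely many such sets $O$. Outside their union, $D_{\{\theta\}}(h,a^*)$ is bounded away from zero, so those parameters are irrelevant for large $n$. Every limit point of the sequence in the statement is therefore within $5\delta$ of the claimed limit. Let $\delta\to0$. ∎
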